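# On the rate at which gradients must explode when RNNs learn chaotic dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent neural networks (RNNs) with chaotic dynamics have exploding gradients. It is commonly assumed that a good model of chaotic data inherits the maximal Lyapunov exponent of the data, so that architectural constraints cannot help. Here we ask how slowly the gradients of an accurate model can grow. For a broad class of chaotic data, we prove that the smallest Lyapunov exponent of an RNN with $M$ state variables and long-run mean squared error at most $\varepsilon>0$ is $(R(\varepsilon)+o(1))/M$, where $R$ is Shannon's rate–distortion function of the data. The same constant holds for standard RNNs, piecewise-linear RNNs, GRUs and LSTMs. It is attained even by ReLU networks whose recurrence matrix is a multiple of an orthogonal matrix: with gain $e^{r/M}$, their best error converges to the distortion–rate function $D(r)$, which vanishes exactly when $r$ is at least the Kolmogorov–Sinai entropy. At $\varepsilon=0$, in contrast, an RNN of any width must have at least the full Lyapunov exponent of the data.

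## 1 Introduction

RNNs are a standard tool for reconstructing dynamical systems from time series. Training them by backpropagation through time (BPTT) involves long products of Jacobians, which tend to vanish or explode [2]. Mikhaeil, Monfared and Durstewitz [1] tied this behavior to the attractors of the network: gradients are bounded on stable cycles and diverge on chaotic attractors. They also observed that orthogonality and related constraints exclude chaos, and proposed sparse teacher forcing at intervals set by the maximal Lyapunov exponent of the data. Exploding gradients are now regarded as an unavoidable cost of chaotic data [3, 4].

The theorems of [1] concern the exponent of the *network*, whereas the practical conclusions use the exponent of the *data*. The distinction matters. An exponent of $1$ makes BPTT over a thousand steps hopeless, while an exponent of $10^{-3}$ contributes a factor $e$. So how small can the exponent of a network be if its output is to match given chaotic data? And by how much must orthogonality be relaxed before such data can be generated?

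Here we answer both questions, with the exact constant as the width grows. At any positive error tolerance, the data prescribe only how much information the network must produce per step, and a wide network can spread this evenly over its state variables. In particular, for fixed accuracy and any training horizon $T$, there is a scaled orthogonal RNN of width $O(T)$ that reproduces the data for all time and whose Jacobian products up to lag $T$ are bounded independently of $T$. We also prove that the usual identification of the two exponents, as a lower bound, is correct for exact reconstruction.

## 2 Related works

*Exploding and vanishing gradients.* The link between Lyapunov exponents and gradients is developed in [1, 5, 6]. Ribeiro et al. [7] relate the Lipschitz constant of an RNN to the entropy of its state. Unitary recurrence matrices were proposed in [8], and a small margin around orthogonality was studied empirically in [9]. For 1-Lipschitz activations, chaos requires $\|W\|>1$ [1, Cor. 1]. Our Corollary 1 determines the necessary and sufficient excess over $1$ for given data.

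Norm-constrained ReLU networks cannot represent $|u|$ [10], but Murari, Furuya and Schönlieb [11, Appx. A] approximate it by many small rotations. Lemma 2 is a symmetric version of their construction.

*Learning dynamical systems.* If a model is conjugate to the true system through a smooth embedding, its Lyapunov spectrum contains the true one [12, 13]. Accordingly, earlier theory asks by how much the model's exponent *exceeds* the true one [13], and agreement of exponents serves as a training constraint or diagnostic [14, 15]. Theorem 4 removes the embedding assumption for the top exponent. We know of no earlier determination of the smallest exponent compatible with a given error.

*Ergodic and information theory.* Our error is a version of the $\bar\rho$-distance [17]. The lower bound combines Ruelle's inequality [16] with Shannon's converse; the main work here is to show that RNNs attain it. For this we use the almost block independence of Bernoulli processes [18]. That such processes are observationally close to finite-state random ones is a theme of [19]. Our use of a long delay is motivated by Farmer's numerical observation that, in delay equations, the entropy stays roughly constant while it is shared among more and more exponents [20].

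## 3 Theoretical analysis: Relation between width, accuracy and gradient growth

### 3.1 Preliminaries: RNNs as generators of time series

We consider RNNs $z_t=F(z_{t-1})\in\mathbb R^M$ without inputs or noise, from the four classes treated in [1]:

- standard RNNs $F(z)=\phi(Wz+h)$, with $\phi=\mathrm{ReLU}$ or $\tanh$;
- piecewise-linear RNNs (PLRNNs) $F(z)=Az+W\,\mathrm{ReLU}(z)+h$;
- GRUs;
- LSTMs, for which $z$ comprises hidden and cell states, so that $M$ is even.

Let $DF^T(z)$ be the product of Jacobians computed by BPTT, with $\mathrm{ReLU}'(0)=0$, and set
$$\lambda_{\max}(z)=\limsup_{T\to\infty}\frac1T\ln\|DF^T(z)\|.$$
All these maps are continuous and have the following property.

**(P)** For each $n$ there is a finite Borel partition $\mathcal P_n$ of $\mathbb R^M$ on each cell of which $F,\dots,F^n$ coincide with real-analytic maps of $\mathbb R^M$ whose derivatives are $DF,\dots,DF^n$.

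The data are a bounded stationary process $X=(x_t)$ in $\mathbb R^N$. We call $X$ *Bernoulli* if $x_t=\Phi((\xi_{t+s})_{s\in\mathbb Z})$ for an i.i.d. sequence $\xi$ and a measurable $\Phi$. This includes the full tent and logistic maps. It also includes every bounded observable of a $C^2$ diffeomorphism with a mixing Sinai–Ruelle–Bowen (SRB) measure without zero exponents [22], with or without bounded i.i.d. observation noise.

A *generator* $\mathcal G=(F,B,U)$ consists of an RNN, an affine readout $B$, and a nonempty open set $U\subset\mathbb R^M$ with bounded forward orbit. It draws $z_1$ uniformly from $U$, runs freely, and emits $\hat x_t=Bz_t$. For bounded processes define
$$\mathcal E(X,Y)=\limsup_{T\to\infty}\ \min_{\text{couplings}}\ \frac1T\sum_{t=1}^T\mathbb E\|x_t-y_t\|^2 .$$
The *error* of $\mathcal G$ is $\mathcal E(X,\hat X)$. It is the long-run mean squared loss without teacher forcing, when initial states are optimally matched to data trajectories. The quantity $\sqrt{\mathcal E}$ satisfies the triangle inequality. Since $X$ is stationary, dropping finitely many initial outputs does not change the error.

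The *limit measures* of $\mathcal G$ are the weak limit points $\nu$ of $\frac1T\sum_{t\le T}\mathrm{Law}(z_t)$. They are $F$-invariant. We put
$$\lambda(\mathcal G)=\inf_\nu\int\max(\lambda_{\max},0)\,d\nu .$$
If almost all orbits from $U$ follow one ergodic chaotic measure, this is its usual maximal exponent. For a given architecture, let $\lambda_M^*(\varepsilon)$ be the infimum of $\lambda(\mathcal G)$ over generators of dimension $M$ with error at most $\varepsilon$.

The *rate–distortion function* of the data is
$$R(\varepsilon)=\lim_{T\to\infty}\frac1T\inf\Big\{I(x_{1:T};y_{1:T}):\ \frac1T\sum_t\mathbb E\|x_t-y_t\|^2\le\varepsilon\Big\},$$
where $I$ is mutual information in nats. On $(0,\infty)$ it is finite, convex, continuous, nonincreasing and eventually zero [21]. By quantization and Fano's inequality, it increases to the Kolmogorov–Sinai entropy $h_{\rm KS}$ of $X$ as $\varepsilon\downarrow0$. The *distortion–rate function* is $D(r)=\inf\{\varepsilon>0:R(\varepsilon)\le r\}$.

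### 3.2 A lower bound for all architectures

**Theorem 1.** *A generator of dimension $M$ with error at most $\varepsilon>0$ satisfies $\lambda(\mathcal G)\ge R(\varepsilon)/M$.*

*Proof.* Let $\nu$ be a limit measure. Take optimal couplings at the horizons defining $\nu$, average their time shifts, and pass to a weakly convergent subsequence. This gives a stationary process $(x_t,z_t)$ with
$$(x_t)\sim X,\qquad z_1\sim\nu,\qquad z_{t+1}=F(z_t),\qquad \mathbb E\|x_t-Bz_t\|^2\le\varepsilon. \tag{1}$$
Let $\mathcal Q_k$ be the partition into dyadic cubes of side $2^{-k}$. Replacing $z_t$ by the center of its cube changes the error in (1) by $o(1)$ as $k\to\infty$. Mutual information is at most entropy and $R$ is continuous, so the entropy of $F$ satisfies $h_\nu(F)\ge R(\varepsilon)$.

We now repeat Ruelle's argument [16], allowing for the kinks of the ReLU. For every $n$,
$$n\,h_\nu(F)=\lim_k h_\nu(F^n,\mathcal Q_k)\le\limsup_k\Big[H_\nu(\mathcal P_n\mid\mathcal Q_k)+H_\nu(F^{-n}\mathcal Q_k\mid\mathcal Q_k\vee\mathcal P_n)\Big].$$
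The first term tends to zero because the $\mathcal Q_k$ generate the Borel sets. By (P), for large $k$ the cell of $\mathcal Q_k\vee\mathcal P_n$ containing $z\in\operatorname{supp}\nu$ has an $F^n$-image of diameter at most $\sqrt M2^{-k}(\|DF^n(z)\|+1)$. This image meets at most $C_M\max(1,\|DF^n(z)\|)^M$ cubes. Hence
$$nR(\varepsilon)\le\ln C_M+M\int\ln^+\|DF^n\|\,d\nu .$$
Divide by $n$ and let $n\to\infty$. The functions $\frac1n\ln^+\|DF^n\|$ are uniformly bounded on $\operatorname{supp}\nu$, so the reverse Fatou lemma gives the claim. ∎

**Remark 1.** By (1), a small error controls the long-term properties used to assess reconstructions. The laws of windows of $n$ steps are within Wasserstein distance $\sqrt{n\varepsilon}$. The power spectra of each coordinate satisfy $\int(\sqrt S-\sqrt{\hat S})^2\le\varepsilon$, by Cauchy–Schwarz for the cross-spectrum. If $x_{t+1}=f(x_t)$ with $f$ Lipschitz, then $\mathbb E\|\hat x_{t+1}-f(\hat x_t)\|^2\le(1+\operatorname{Lip}f)^2\varepsilon$.

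### 3.3 Orthogonal RNNs with a small gain

An *orthogonal RNN with gain $\gamma$* is a network
$$z_t=\mathrm{ReLU}(Wz_{t-1}+h),\qquad W=\gamma Q,\qquad Q^{\mathsf T}Q=I .$$
For $\gamma=e^{r/M}$, every such network satisfies
$$\Big\|\frac{\partial z_T}{\partial z_t}\Big\|\le e^{r(T-t)/M} \tag{2}$$
on every orbit. The bound therefore holds throughout any training run that keeps $Q$ orthogonal. This restrictive class already attains Theorem 1.

**Theorem 2.** *Let $X$ be Bernoulli, $\varepsilon>0$ and $r>R(\varepsilon)$. There are constants $M_0,C$ such that for every $M\ge M_0$ there is an orthogonal generator of dimension $M$ and gain $e^{r/M}$ for which*

*(i) the error is at most $\varepsilon$;*

*(ii) for all $z_1\in U$, all $T$ and every entry $\theta$ of $W$ or $h$, the loss $\mathcal L_T=\|x_T-Bz_T\|^2$ satisfies*
$$|\partial\mathcal L_T/\partial\theta|\le C\,T\,e^{rT/M}.$$

*Proof.* See Appx. A.2.1. ∎

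For $T\le M$, this is the same linear bound that one has for exactly orthogonal RNNs with bounded states.

The network implements a delay equation $u_{t+K}=G(u_t)$ with $K=M-O(1)$. Thus $K$ independent chaotic variables circulate in a ring, and each is stretched once per revolution. A bounded number of units translate their digits into pieces of data trajectory. To obtain the sharp constant, $G$ must stretch uniformly at an almost arbitrary prescribed rate, and its folds must lose almost no length.

**Corollary 1.** *Let $X$ be Bernoulli and $r>0$. The infimum of the error over orthogonal generators of dimension $M$ and gain $e^{r/M}$ is at least $D(r)$ for every $M$, and converges to $D(r)$ as $M\to\infty$. It converges to zero if and only if $r\ge h_{\rm KS}$.*

*Proof.* By (2) and Theorem 1, error at most $\varepsilon$ implies $R(\varepsilon)\le r$. Conversely, if $\varepsilon>D(r)$ then $R(\varepsilon)<r$, because a convex function that is eventually zero decreases strictly while it is positive. So Theorem 2 applies. Finally, $D(r)=0$ if and only if $\sup_\varepsilon R(\varepsilon)\le r$. ∎

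### 3.4 Smooth and gated RNNs

The preceding construction uses exact ReLU identities. For smooth architectures we use a different one, which survives perturbation of all parameters.

**Theorem 3.** *Let $X$ be Bernoulli, $\varepsilon>0$ and $r>R(\varepsilon)$. Consider $\tanh$ RNNs, GRUs or LSTMs. For all sufficiently large $M$ there are a set $U$ and a nonempty open set of parameters such that every resulting generator has error at most $\varepsilon$ and satisfies $\lambda_{\max}(z)\le r/M$ on the closure of the forward orbit of $U$.*

*Proof.* See Appx. A.2.2. ∎

**Corollary 2.** *For Bernoulli data, every $\varepsilon>0$ and each architecture of Sect. 3.1,*
$$\lim_{M\to\infty}M\,\lambda^*_M(\varepsilon)=R(\varepsilon).$$

*Proof.* Combine Theorems 1–3. For PLRNNs, the invertible affine change of variables $z\mapsto Wz+h$ turns the network of Theorem 2 into a PLRNN with $A=0$. ∎

**Remark 2.** The Lyapunov exponent of the data does not appear in this limit. Per state variable, gating gives no advantage over an orthogonal ReLU network.

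### 3.5 Exact reconstruction

Since $R(\varepsilon)\le h_{\rm KS}$ for all $\varepsilon>0$, one might expect a rate of $h_{\rm KS}/M$ at $\varepsilon=0$ too. This is false.

**Theorem 4.** *Let $x_{t+1}=f(x_t)$, where $x_t$ has a compactly supported ergodic law $\mu$ with maximal exponent $\lambda_f>0$. Assume that either*

*(a) $f$ is a $C^2$ diffeomorphism and $\mu$ is SRB, that is, its conditional measures on unstable manifolds are absolutely continuous; or*

*(b) $f$ is Lipschitz and $\mu$ is absolutely continuous.*

*If a generator has error zero, then $\lambda_{\max}\ge\lambda_f$ almost everywhere for each of its limit measures. Hence $\lambda_M^*(0)\ge\lambda_f$ for every $M$.*

*Proof.* See Appx. A.2.3. ∎

The readout need not be injective on the attractor, and no regularity of the limit measure is assumed.

## 4 Example: The tent map

Theorem 2 does not say how large $M_0$ is. The following example shows that width $O(\ln(1/\varepsilon))$ can suffice, and explains how our networks relate to teacher forcing. Let $x_{t+1}=1-2|x_t|$ with $x_t$ uniform on $[-1,1]$. Then $\lambda_f=h_{\rm KS}=\ln2$, and the variance is $1/3$.

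**Proposition 1.**

*(i) For standard ReLU RNNs, $\lambda_M^*(0)=\ln2$ for every $M\ge2$.*

*(ii) For each $r>\ln2$ there is $c>0$ such that, for all large $M$, some orthogonal generator with gain $e^{r/M}$ has error at most $e^{-cM}$.*

*(iii) Let $F$ be orthogonal with gain $\gamma\le2$, let $B\ne0$ be linear, and force the state to $B^+x_t$, where $B^+$ is the pseudoinverse, as in [1]. Then*
$$\mathbb E\big(x_{t+\tau}-BF^\tau(B^+x_t)\big)^2\ge\tfrac13\big(1-(\gamma/2)^\tau\big)^2 .$$

*Proof.* See Appx. A.2.4. ∎

An exponentially small error thus lowers the required exponent from $\ln2$ to order $1/M$. The same networks perform poorly under the forced loss, because their state stores the future of the output in a form that the pseudoinverse does not recover.

## 5 Discussion and conclusions

We have determined the smallest rate of gradient growth compatible with reproducing chaotic data. It is positive whenever $R(\varepsilon)>0$, in agreement with [1]. But it equals $(R(\varepsilon)+o(1))/M$, and a simple architectural constraint attains it. Gradient control and chaotic output are therefore compatible over any fixed training horizon. It also follows that agreement of long-term statistics, at any positive tolerance, does not justify reading the true Lyapunov exponent off a model of unrestricted width.

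These are results about what RNNs can represent. We do not show that gradient descent finds such networks, and Proposition 1(iii) suggests that doing so requires inferred initial states or a distributional loss. Our generators are accurate from an open set of initial states and may have other attractors. The general construction uses a codebook, so $M_0$ and $C$ can be very large. The speed of convergence in Corollary 2, and the sharp gain for orthogonal $\tanh$ networks, remain open.

## A Appendix

### A.1 Theorems: Preliminaries

We use three published results.

- *Source coding* [21]. Let $X$ be bounded and ergodic, $r_0>R(\varepsilon_0)$ and $\varepsilon_1>\varepsilon_0$. For all large $p$ there is a set of at most $e^{r_0p}$ words in $(\mathbb R^N)^p$ whose expected squared distance from $x_{1:p}$ is at most $p\varepsilon_1$.
- *Marton's inequality* [23]. A law $P$ on strings of length $n$ over a finite alphabet can be coupled with a product law $P_0$ so that the expected fraction of differing letters is at most $\sqrt{\mathrm{KL}(P\|P_0)/2n}$.
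- *Approximation with derivatives* [24, Thm. 4.1]. If $\phi$ is smooth and not a polynomial, maps $u\mapsto W_1\phi(W_2u+h_2)$ approximate any $C^1$ map in the $C^1$ norm on compact sets.

#### A.1.1 Generating the data from uniform symbols

**Lemma 1.** *Let $X$ be Bernoulli and $r_1>R(\varepsilon)$. For all large $p$ and every integer $q\ge e^{r_1p}$, there are words $\mathsf c(1),\dots,\mathsf c(q)\in(\mathbb R^N)^p$ such that the concatenation $Y^*$ of independent, uniformly chosen words satisfies $\mathcal E(X,Y^*)<\varepsilon$.*

*Proof.* Let $X^{[p]}$ be the concatenation of independent copies of $x_{1:p}$. Couple it with $X$ as follows. To produce a block, apply $\Phi$ to a sequence that agrees with $\xi$ at the times of that block and is freshly sampled elsewhere. The resulting blocks are independent. At times at least $\ell$ steps from both ends of their block, the mean squared discrepancy is at most
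$$2\,\mathbb E\big\|x_0-\mathbb E[x_0\mid\xi_{-\ell},\dots,\xi_\ell]\big\|^2,$$
which tends to zero as $\ell\to\infty$. Hence $\mathcal E(X,X^{[p]})\to0$ as $p\to\infty$.

Choose $\varepsilon_0<\varepsilon_1<\varepsilon$ and $r_0$ with $R(\varepsilon_0)<r_0<r_1$. Take a source code as above, and project its letters onto a ball containing the data. Round the law of the word nearest to $x_{1:p}$ to multiples of $1/q$. This changes it by at most $e^{(r_0-r_1)p}$ in total variation. Listing the words with the corresponding multiplicities gives $\mathcal E(X^{[p]},Y^*)\le\varepsilon_1+o(1)$. The triangle inequality finishes the proof. ∎

#### A.1.2 Folding with almost no loss of length

A *chain* is a composition of layers $a\mapsto\mathrm{ReLU}(Va+b)$ with $\|V\|\le1$. Call a map *admissible* if, on each bounded set, it equals some chain up to an additive constant. Compositions of admissible maps are admissible, since constants can be absorbed into biases. Affine maps with linear part of norm at most $1$ are admissible, by using a large bias. Write $f_\beta(u)=1-\beta|u|$.

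**Lemma 2** (cf. [11]). *If $\beta>0$ and $\Gamma>\beta^j$, then the scaled iterate $f_\beta^j/\Gamma$ is admissible.*

*Proof.* The nearest-point projection onto a half-plane bounded by a line through the origin is admissible: rotate, apply ReLU with a large bias on the tangential coordinate, and rotate back.

Embed $u\mapsto(u,0)$ and let $\alpha=\pi/2n$. Project successively onto the half-planes with polar angles in $[\varphi-\pi,\varphi]$, for $\varphi=\pi-\alpha,\pi-2\alpha,\dots,\pi/2$. Each projection fixes the positive half-line, and turns the image of the negative half-line by $\alpha$ while scaling it by $\cos\alpha$. Next project onto the half-planes $[\varphi,\varphi+\pi]$, for $\varphi=\alpha,\dots,\pi/2$. These fix the upward ray and turn the positive half-line onto it.

The second coordinate is now $\kappa|u|$ with $\kappa=\cos^n(\pi/2n)$, and $\kappa\to1$ as $n\to\infty$. With $s=\kappa/\beta$, the admissible map $v\mapsto s^{i+1}-\kappa|v|$ sends $s^if_\beta^i(u)$ to $s^{i+1}f_\beta^{i+1}(u)$. So $s^jf_\beta^j$ is admissible, and $s^j\ge1/\Gamma$ for large $n$. ∎

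#### A.1.3 Slow tent maps

The following renormalization is classical.

**Lemma 3.** *Let $p$ be a power of two and $\beta=2^{1/p}$. The interval $S_\beta=[-\frac1{\beta-1},\frac1{\beta-1}]$ is mapped into itself by $f_\beta$. It contains an interval $I_0$, symmetric about $0$, on which $f_\beta^p$ is linearly conjugate to $f_2$ on $[-1,1]$. The intervals $I_i=f_\beta^i(I_0)$, $0<i<p$, avoid the interior of $I_0$.*

*Proof.* Invariance and the case $p=1$ are immediate. For $p\ge2$ let $a=1/(1+\beta)$. Then $[-a,a]=(1-\beta)S_{\beta^2}$ and $f_\beta([-a,a])=[a,1]$. On $[-a,a]$,
$$f_\beta^2(u)=(1-\beta)\,f_{\beta^2}\big(u/(1-\beta)\big).$$
Take for $I_0$ the interval belonging to $\beta^2$, multiplied by $1-\beta$. Its even iterates are handled by induction, and its odd iterates lie in $[a,1]$. ∎

Read indices modulo $p$. The map $f_\beta:I_i\to I_{i+1}$ is an affine bijection for $i\ne0$ and a symmetric fold for $i=0$. Hence it carries the uniform law on $I_i$ to that on $I_{i+1}$. Moreover, the uniform law on a dyadic subinterval of $I_i$ becomes uniform on a whole interval of the cycle after finitely many steps.

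#### A.1.4 Perturbations of an expanding torus map

In this lemma all norms are maximum norms or the induced operator norms, and $\mathbb T=\mathbb R/\mathbb Z$.

**Lemma 4.** *Let $b\ge2$ be an integer and $0<\delta<1$. On $\mathbb T^d\times[-1,1]^{d'}$ let*
$$H(\omega,w)=\big(b\omega+\alpha_1(\omega,w),\ \alpha_2(\omega,w)\big),$$
*where $\alpha_1,\alpha_2$ are $C^1$ with values and derivatives of norm less than $\delta$. Let $(\omega_s,w_s)$ be an orbit whose initial point has a bounded density.*

*Then $\|DH\|\le b+\delta$. For each $\ell\ge1$ and all large $n$, the orbit can be coupled with a uniform $\vartheta\in\mathbb T^d$ so that, among the $nd$ coordinates of $\omega_0,\dots,\omega_{n-1}$, the expected fraction lying farther than $\delta+b^{-\ell}$ from the corresponding coordinate of $b^s\vartheta$ is at most $2\ell\sqrt\delta$.*

*Proof.* The derivative bound is immediate. Lift the angles to $\mathbb R^d$, with $\omega_0\in[0,1)^d$. The limit $\zeta=\lim b^{-s}\omega_s$ exists and satisfies $|\omega_s-b^s\zeta|\le\delta$ for all $s$.

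Consider two orbits with the same $w_0$. By induction,
$$|w_s-w_s'|\le|\omega_s-\omega_s'|,\qquad|\omega_{s+1}-\omega'_{s+1}|\ge(b-\delta)|\omega_s-\omega_s'| .$$
If $\zeta$ and $\zeta'$ lie in one cube of side $b^{-m}$, then $|\omega_m-\omega_m'|\le3$, and so $|\omega_0-\omega_0'|\le3(b-\delta)^{-m}$.

Prescribing the first $m$ base-$b$ digits of every coordinate of $\zeta\bmod1$ confines $\zeta$ to $3^d$ such cubes. By Fubini, each digit array has probability at most $C'(b-\delta)^{-md}$, with $C'$ independent of $m$. The divergence of the law of the array from the uniform law is therefore at most
$$\ln C'+md\ln\frac b{b-\delta}\le\ln C'+md\,\delta .$$
Take $m=n+\ell$ with $n$ large. Marton's inequality couples the array with the digits of a uniform $\vartheta$ so that on average at most $md\sqrt\delta$ digits differ. If digits $s+1,\dots,s+\ell$ of a coordinate agree, then $\omega_s$ and $b^s\vartheta$ are within $\delta+b^{-\ell}$ in that coordinate. Each differing digit affects at most $\ell$ values of $s$, and $m\le2n$. ∎

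### A.2 Theorems: Proofs

#### A.2.1 Proof of Theorem 2

Fix $r_1\in(R(\varepsilon),r)$. Choose a large power of two $p$ and an odd integer $j$ with $r_1p\le j\ln2<rp$, and take the words of Lemma 1 for $q=2^j$. Put $\beta=2^{1/p}$, $S=S_\beta$ and $G=f_\beta^j$. Since $\beta^j<e^r$, we can choose $\Gamma>\beta^j$ and $\rho\in(0,1)$ with
$$\Gamma\rho^{-p}<e^r. \tag{3}$$

*Step 1: a delay equation that generates the data.* Let $K\equiv1\pmod p$ and $u_{t+K}=G(u_t)$. Assume:

$(*)$ Some $K$ consecutive terms $u_t$ are independent, each uniform on a dyadic subinterval of $I_{jt}$.

Since $G(I_{jt})=I_{j(t+K)}$, Lemma 3 and the comment after it show that $u_t$ is uniform on $I_{jt}$ for all large $t$. Different residue classes of $t$ modulo $K$ are independent.

The terms $v_n=u_{np}\in I_0$ satisfy $v_{n+K}=G^p(v_n)$. Any $K$ consecutive ones belong to different residue classes, because $\gcd(p,K)=1$. On $I_0$ the map $G^p$ has $q$ full affine branches of equal length. If $a(v)$ denotes the branch containing $v$, the symbols $a(v_n)$ are therefore eventually i.i.d. and uniform.

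Choose continuous piecewise-linear maps $\psi_0,\dots,\psi_{p-1}:\mathbb R\to\mathbb R^N$, vanishing outside $I_0$, such that $(\psi_i(v))_i$ is close to $\mathsf c(a(v))$ in $L^2(I_0)$. Set
$$y_t=\sum_{i=0}^{p-1}\psi_i(u_{t-i}).$$
As $j$ is odd, $u_t$ can lie in the interior of $I_0$ only if $p\mid t$. Hence $y_{np+i}=\psi_i(v_n)$. For a sufficiently good approximation, chosen independently of $K$, Lemma 1 gives $\mathcal E(X,Y)<\varepsilon$.

*Step 2: a ring with weights of norm at most $\gamma=e^{r/M}$.* The value of $K$ will be fixed in Step 3 so that $M-K$ is nonnegative and bounded. Choose $s_0$ with $S+s_0\subset[1,\infty)$. Build a chain of $K$ layers, with input $u+s_0$ for $u\in S$, from four consecutive parts:

1. $p$ scalar layers of weight $\rho$, the $i$-th of which holds $\rho^iu+s_0$.
2. $K-p-L-1$ scalar layers of weight $1$ and bias $0$.
3. A fixed chain of $L$ layers, given by Lemma 2, which sends $\rho^pu+s_0$ to $\rho^pG(u)/\Gamma$ plus a constant. (Scaling the biases of a chain by $\rho^p$ rescales its input and output by $\rho^p$.)
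4. A scalar layer of weight $\Gamma\rho^{-p}\gamma^{-K}$, with bias chosen so that it outputs $\gamma^{-K}(G(u)+s_0)$.

The last weight is at most $1$ for large $M$, by (3) and $\gamma^K\to e^r$.

Multiply all weights by $\gamma$ and the bias of layer $i$ by $\gamma^i$. By homogeneity, the activity of layer $i$ is multiplied by $\gamma^i$, so the output becomes $G(u)+s_0$. Identify layer $K$ with the input layer $0$. This gives an RNN in which layer $0$ holds $u_t+s_0$, with $u_{t+K}=G(u_t)$.

Write $\psi_i(u)=\sum_l b_{il}\,\mathrm{ReLU}(u-c_{il})$. For each term, attach a readout unit to layer $i$, with weight $\gamma\sigma$ and a bias that makes it compute $\sigma\gamma^{i+1}\rho^i\,\mathrm{ReLU}(u-c_{il})$. A linear readout of these units gives $Bz_{t+1}=y_t$ for all large $t$. Choose $\sigma>0$ with $\rho^2+n_0\sigma^2\le1$, where $n_0$ is the number of readout units.

Write the recurrence matrix as $\gamma V$. Every unit receives input from only one layer, and the outgoing block of each layer in $V$ has norm at most $1$. Hence $\|V\|\le1$.

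*Step 3: making the matrix orthogonal.* The weights of part 2 are the only nonzero entries in their rows and columns of $V$. Deleting these rows and columns leaves a square matrix $V_0$ whose size $m$ does not depend on $K$. Add $m$ units and replace $V_0$ by its orthogonal dilation [25],
$$\begin{pmatrix}V_0&(I-V_0V_0^{\mathsf T})^{1/2}\\(I-V_0^{\mathsf T}V_0)^{1/2}&-V_0^{\mathsf T}\end{pmatrix}.$$
The dimension is now $K$ plus a constant. Every large $M$ is reached by choosing $K\equiv1\pmod p$ and appending an identity block of size less than $p$. This defines $Q$. As long as the added units are zero, the original units evolve as in Step 2.

*Step 4: initial states.* The preactivation $Wz_1+h$ is an invertible affine function of $z_1$. It therefore suffices to specify an open product set of preactivations and let $U$ be its preimage. For readout units and added units take $(-1,0)$.

For $1\le i\le K$, the preactivation of layer $i$ determines $u_t$, with $t=2+K-i$, through a continuous piecewise-affine function $g_i$. On the set of preactivations produced by inputs $u\in S$, the range of $g_i$ is $G(S)\supset I_{jt}$. Since $g_i$ has finitely many pieces, there is an open set within distance $1$ of this set on which $g_i$ is affine and nonconstant, with values in $I_{jt}$.

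Inside it, choose an open parallelepiped that has all edge directions but one in the kernel of $Dg_i$ and is mapped onto the interior of a dyadic subinterval of $I_{jt}$. The uniform law on the product of these sets gives $(*)$.

The layers are $\gamma$-Lipschitz and $\gamma^K\le e^r$. So all activities of the original units from time $2$ on are bounded independently of $M$. A sufficiently negative bias, also independent of $M$, keeps the added units at zero. This proves (i).

*Step 5: gradients.* All biases and $\|B\|$ are bounded independently of $M$, and $B$ reads only $n_0$ units. The coordinates of $z_1$ are also uniformly bounded, because each column of $Q$ has at most $2m$ nonzero entries. Thus $\partial\mathcal L_T/\partial z_T$ is uniformly bounded, and so are the immediate derivatives, which satisfy $\|\partial^+z_t/\partial\theta\|\le\max(1,\|z_{t-1}\|_\infty)$. Inserting (2) into
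$$\frac{\partial\mathcal L_T}{\partial\theta}=\sum_{t=2}^T\frac{\partial\mathcal L_T}{\partial z_T}\frac{\partial z_T}{\partial z_t}\frac{\partial^+z_t}{\partial\theta}$$
gives (ii). ∎

#### A.2.2 Proof of Theorem 3

We replace interval maps by expanding maps of $\mathbb T^k$. This torus embeds in $\mathbb R^{k+1}$ as an iterated hypersurface of revolution, so only one coordinate in $k+1$ is unused.

Fix $r_1\in(R(\varepsilon),r)$ and $k$ with $(1+1/k)r_1<r$. For large $p$ and $b=\lceil e^{r_1p/k}\rceil$, Lemma 1 applies with $q=b^k$, and
$$(k+1)\ln(b+1)<rp. \tag{4}$$

*Step 1: the reference process.* Let $a(\omega)$ be the $k$-tuple of leading base-$b$ digits of $\omega\in\mathbb T^k$. Choose a continuous $\Psi=(\psi_0,\dots,\psi_{p-1})$ close to $\mathsf c\circ a$ in $L^2(\mathbb T^k)$.

For independent uniform $\vartheta^0,\dots,\vartheta^{K-1}\in\mathbb T^k$, let $Y$ concatenate the words $\Psi(b^{s+1}\vartheta^i)$ in rounds $s=0,1,\dots$. Within each round, $i$ runs through all $K$ indices in some fixed order. The symbols $a(b^{s+1}\vartheta^i)$ are i.i.d. and uniform. We can therefore arrange $\mathcal E(X,Y)\le\varepsilon'<\varepsilon$, with $\Psi$ and $\varepsilon'$ independent of $K$ and of the order.

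*Step 2: an ideal network.* Take disjoint smoothly embedded copies $O_0,\dots,O_{p-1}\subset\mathbb R^{k+1}$ of $\mathbb T^k\times[-1,1]$, indexed modulo $p$. Define $G:O_i\to O_{i+1}$ by
$$G(\omega,w)=(\omega,0)\quad(i\ne p-1),\qquad G(\omega,w)=(b\omega,0)\quad(i=p-1).$$
Regard each $\psi_i$ as a function of the angle on $O_0$, and as zero on the other copies. Extend $G$ smoothly and the $\psi_i$ continuously to $\mathbb R^{k+1}$.

On $\bigcup O_i$, approximate $G$ in $C^1$ by $\tilde G(u)=W_1\phi(W_2u+h_2)$ with $W_1$ surjective. Approximate the $\psi_i$ uniformly by networks $\tilde\psi_i$ of the same form. The activation $\phi$ is specified in Step 3. For $K\equiv1\pmod p$ with $K>p$, consider
$$F_0(u^0,\dots,u^{K-1},v)=\big(\tilde G(u^{K-1}),\,u^0,\dots,u^{K-2},\,\Sigma(u^0,\dots,u^{K-1})\big). \tag{5}$$
Here $\Sigma$ is smooth, and we call $v$ *passive* because nothing depends on it. It includes the hidden units of the $\tilde\psi_i(u^i)$. A linear readout thus emits $y=\sum_{i<p}\tilde\psi_i(u^i)$ with a delay of one step.

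Start at time $0$ with $u^i=(\omega^i,w^i)\in O_{-i}$. Given $\delta\in(0,1)$, sufficiently good approximations have two properties.

(A) After rescaling $v$, the map $H=F_0^{pK}$ satisfies the hypotheses of Lemma 4, with $d=kK$, on
$$\mathcal U=\prod_iO_{-i}\times[-1,1]^{\dim v}.$$
Indeed, $H$ acts on each $u^i$ separately by $\tilde G^p$, which is $C^1$-close to $(\omega,w)\mapsto(b\omega,0)$. Its passive component depends only on the $u^i$, and rescaling makes that component $C^1$-small.

(B) The outputs $y_p,\dots,y_{pK+p-1}$ form $K$ words which, in a fixed order, lie at distance less than $\delta$ from the words $\Psi(b\omega^i)$. Indeed, for the exact $G$ and $\psi_i$, position $0$ lies in $O_t$ at time $t$. At time $lp$, $1\le l\le K$, it carries the angle $b\omega^i$ with $i\equiv-lp\pmod K$, and each $i$ occurs once. Every value involved passes through $G$ at most $p+1$ times, so replacing $G,\psi_i$ by their approximations causes a uniformly small change.

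The accuracy needed for (A) and (B) does not depend on $K$. Neither, therefore, does the number of hidden units in $\tilde G$ and the $\tilde\psi_i$.

Let $U$ be the interior of $\mathcal U$. Its uniform law has a bounded density in the coordinates of Lemma 4. Apply (B) in every round and use the coupling of that lemma. Apart from an expected fraction of at most $2k\ell\sqrt\delta$, the angles $\omega_s^i$ are within $\delta+b^{-\ell}$ of $b^s\vartheta^i$. Since $\Psi$ is bounded and uniformly continuous, choosing $\ell$ large and then $\delta$ small brings the output arbitrarily close to $Y$ in $\mathcal E$, uniformly in $K$. Fix $\ell$ and $\delta$ so that the error relative to $X$ is below $\varepsilon$.

On the compact forward-invariant set $\bigcup_{t<pK}F_0^t(\mathcal U)$, Lemma 4 gives $\lambda_{\max}\le\ln(b+1)/(pK)$. By (4), this is at most $r/M$ for large $K$, provided that
$$M=(k+1)K+O(1). \tag{6}$$

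Conditions (A) and (B) are strict inequalities on a compact set, involving finitely many iterates and their first derivatives. For fixed $K$, they and their consequences persist under small perturbations of the readout, and under perturbations of $F_0$ that are $C^1$-small on a large compact set.

It remains to show that each architecture, in suitable affine coordinates, approximates a map of the form (5) with dimension (6) in $C^1$ on compact sets. Persistence then also gives an open set of parameters. A bounded number of unconnected units adjusts the dimension to any large $M$ (even for LSTMs).

*Step 3: realization.*

*Standard RNN.* Take $\phi=\tanh$. The hidden units of $\tilde G$ have a state $s$. Use $u^0=W_1s$ as a coordinate, and count the component of $s$ in $\ker W_1$ as passive. Store each scalar entry $u$ of $u^1,\dots,u^{K-1}$ in one unit with state $\eta u$. Give this unit the preactivation $\eta u_{\rm in}/\phi'(0)$, where $u_{\rm in}$ is the preceding entry in the delay line. Its update is
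$$u'=\eta^{-1}\phi\big(\eta u_{\rm in}/\phi'(0)\big),$$
which converges to $u_{\rm in}$ in $C^1$ on compact sets as $\eta\to0$. All preactivations are affine functions of the state, as required.

*GRU.* Set the reset gates to $1/2$, and let the constant gate multiplying the old state tend to $0$. The GRU then converges in $C^1$ on compact sets to any prescribed $\tanh$ RNN.

*LSTM.* A unit has the update $c'=\mathsf f\,c+\mathsf i\tanh a$, $h'=\mathsf o\tanh c'$. Here $a$ and the gate preactivations are affine in the hidden states. With $\mathsf i=\mathsf o=\frac12$ and $\mathsf f\to0$, it becomes a standard unit with activation $\phi(a)=\frac12\tanh(\frac12\tanh a)$ and a passive cell state.

Use such units for $\tilde G$, for the $\tilde\psi_i$, and for the first $p-1$ or $p$ delay positions, so that an even number of positions remains. To obtain (6), every remaining unit must provide *two* steps of delay.

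For these units set $\mathsf f=\mathsf i=\frac12$, and linearize at the rest point $\tanh a=\mathsf o=c=\frac12$. The deviations satisfy
$$\bar c'=\tfrac12\bar c+L_1,\qquad \bar h'=\chi\bar c'+L_2,\qquad\chi=\tfrac12\tanh'(\tfrac12).$$
Through $a$ and the output gate, $L_1$ and $L_2$ can be chosen as arbitrary linear forms in $\bar h$ and the input $\eta u_{\rm in}$. Take
$$L_1=(2\eta u_{\rm in}-\bar h/2)/\chi,\qquad L_2=-2\eta u_{\rm in}.$$
In the coordinates $u_{(1)}=(\chi\bar c-\bar h)/(2\eta)$ and $u_{(2)}=\bar h/\eta$, the linearized update is
$$u_{(1)}'=u_{\rm in},\qquad u_{(2)}'=u_{(1)} .$$
The true update converges to this in $C^1$ on compact sets as $\eta\to0$. Since $u_{(2)}$ is affine in the hidden state, the next unit can read it. This realizes (5) with dimension (6). ∎

#### A.2.3 Proof of Theorem 4

Let $\nu$ be a limit measure. Put
$$\Psi_n(z)=(Bz,BF(z),\dots,BF^n(z)),\qquad\Phi_n(x)=(x,f(x),\dots,f^n(x)).$$
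The construction of (1) applies with $\varepsilon=0$. It shows that $B$ maps $\nu$ to $\mu$, and that $\nu$-almost every $z$ satisfies
$$\Psi_n(z)=\Phi_n(Bz)\quad\text{for all }n. \tag{7}$$

*Step 1: covering the image of $\Psi_n$.* We claim that there is a countable family $\mathcal V_n$ of embedded submanifolds such that, for every $z$, some $V\in\mathcal V_n$ satisfies
$$\Psi_n(z)\in V,\qquad T_{\Psi_n(z)}V\subset\operatorname{im}D\Psi_n(z). \tag{8}$$
By (P), it suffices to prove this for an analytic map on a connected analytic submanifold of $\mathbb R^M$. We use induction on its dimension, the case of dimension zero being trivial.

Where the rank is maximal, the constant rank theorem supplies countably many suitable $V$. In a connected chart, the remaining points lie in the zero set of a minor $g\not\equiv0$. Each zero of $g$ has finite order, so it lies on one of the countably many analytic hypersurfaces $\{\partial^\alpha g=0,\ \nabla\partial^\alpha g\ne0\}$. Apply the induction hypothesis to their components.

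*Step 2: lifting an expanding vector.* Suppose the theorem fails. Then there is a compact set $Z$ with $\nu(Z)>0$ on which (7) holds and $\lambda_{\max}<\lambda_f$. We have $\mu(BZ)>0$.

By (a) or (b), there is a $C^1$ manifold $\mathcal W$ containing a set of positive volume of points $x\in BZ$ at which all $\Phi_n$ are differentiable and some $v\in T_x\mathcal W$ grows at rate $\lambda_f$. In case (a), $\mathcal W$ is a local unstable manifold. In case (b), it is $\mathbb R^N$.

By Lebesgue's density theorem, we can choose such an $x$ that is a density point in $\mathcal W$ of each of the countably many sets $\mathcal W\cap\Phi_n^{-1}(V)$, $V\in\mathcal V_n$, that contain it. At a density point, every tangent direction is a limit of secants within the set. Thus $\Phi_n(x)\in V$ implies $D\Phi_n(x)v\in T_{\Phi_n(x)}V$.

Pick $z\in Z$ with $Bz=x$. By (7) and (8), the affine spaces
$$\{w\in\mathbb R^M:\ D\Psi_n(z)w=D\Phi_n(x)v\}$$
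are nonempty. They decrease with $n$, so they stabilize and have a common element $w$. Writing $B_0$ for the linear part of $B$, we obtain
$$B_0\,DF^t(z)\,w=Df^t(x)\,v\quad\text{for all }t.$$
Hence $\lambda_{\max}(z)\ge\lambda_f$, a contradiction. ∎

#### A.2.4 Proof of Proposition 1

(i) The lower bound is Theorem 4(b). For the upper bound use
$$(z^1,z^2)\mapsto\mathrm{ReLU}(x,-x),\qquad x=1-2(z^1+z^2),$$
with readout $z^1-z^2$. Start from a parallelogram on which $z^1+z^2$ is uniform on $(0,1)$. From time $2$ on, the output has exactly the law of the data. At most one unit is active at a time, so $\|DF^T\|=O(2^T)$. For $M>2$, add unconnected units.

(ii) Use the ring of Appx. A.2.1 with $p=j=1$ and $2<\Gamma<e^r$. The signs $s_t$ of $u_t$ are eventually i.i.d. and fair. So the bounded solution of $x_t=s_t(1-x_{t+1})/2$ eventually has the law of the data.

Replace the readout by $n$ stages. Put $y^0=0$ and, for $1\le l\le n$,
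$$y^l_{t+1}=\mathrm{ReLU}(a+v)-\mathrm{ReLU}(a-v)-\mathrm{ReLU}(v),\qquad a=\Lambda u_{t-2l},\quad v=\tfrac12(1-y_t^{l-1}).$$
Stage $l$ has three units, which read ring layer $2l$ and stage $l-1$. After a transient, $v\in[0,1]$ and the stage clips $a$ to $[-v,v]$. It therefore returns $s_{t-2l}\,v$ whenever $|u_{t-2l}|\ge1/\Lambda$.

Unrolling the stages gives $|y^n_{t+1}-x_{t-2n}|\le2^{-n}$, except with probability at most $n/\Lambda$. For $\Lambda=n4^{n+1}$, the error is at most $2\cdot4^{-n}$.

Give weight $\rho<1$ to the first $2n+1$ ring layers, with $\rho^{2n+1}=\rho_0$ for a fixed $\rho_0\in(\Gamma e^{-r},1)$. Scale the activities of stage $l$ by $\sigma^l$. As $\sigma\to0$, all weights into the stages vanish, so the joint outgoing block of layers $0,\dots,2n$ and the stages has norm tending to $\rho$. Hence $\|V\|\le1$ for small $\sigma$.

Steps 3 and 4 of Appx. A.2.1 now give an orthogonal generator with $M=K+O(n)$. Take $n=\lfloor c'M\rfloor$ with $c'>0$ so small that the ring is long enough and $\gamma^K\ge\Gamma/\rho_0$. This proves (ii). Here $\|B\|$ grows with $M$, so we claim (2) but not the uniform constant of Theorem 2(ii).

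(iii) Since $N=1$, we have $\|B\|\|B^+\|=1$, and $x\mapsto BF^\tau(B^+x)$ is $\gamma^\tau$-Lipschitz. Each branch of $f_2^\tau$ has length $2^{1-\tau}$ and slope $\pm2^\tau$. On a branch, the prediction error $e$ therefore satisfies
$$|e(x)-e(x')|\ge(2^\tau-\gamma^\tau)|x-x'|.$$
Its variance on that branch is at least $(2^\tau-\gamma^\tau)^2\,4^{1-\tau}/12$, which is the stated bound. ∎
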